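# APPROACHABILITY AT PRESCRIBED DATES IN FINITE GAMES: A CLASSIFICATION AND A UNIVERSAL MATRIX

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Blackwell [3] proved that, in a repeated finite game with payoffs in $N$-space, a closed set $S$ is either approachable or excludable when $S$ is convex or $N=1$. In these two cases it does not matter at which dates the average payoff is inspected. His planar example shows that in general it does: there Player I can bring the average near $S$ at any one late date named in advance, but cannot hold it there.

The two extremes have since been settled. For inspection at every date, Hou [5] and Spinat [8] showed that a closed set is approachable exactly when it contains a set satisfying Blackwell's sufficient condition. For inspection at a single date, Vieille [10] proved Blackwell's conjecture that every set is weakly approachable or weakly excludable. We ask what can happen in between. Each game and target determine a class of sets of dates, those along which I can succeed. Which classes arise? We determine them all, and exhibit a single matrix in which every one of them occurs.

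Let $M$ be a finite matrix of probability distributions on a compact convex set $X$ in $N$-space. At each play I chooses a row and II a column, using mixed actions $p,q$ which are Borel functions of the earlier payoffs. As in [3], $R(p)$ is the set of expected payoffs possible when I uses $p$, and $T(q)$ the set possible when II uses $q$. Write $\bar x_n$ for the average of the first $n$ payoffs and $\delta_n$ for its distance from a nonempty closed set $S$.

A *schedule* is an infinite set $D$ of positive integers, called dates. We call $S$ *approachable along* $D$ if I has a strategy such that, for each $\epsilon>0$ and some $N_0=N_0(\epsilon)$,

$$\operatorname{Prob}\{\delta_d\ge\epsilon\text{ for some }d\in D,\ d\ge N_0\}<\epsilon$$

against all strategies of II. Let $\mathcal D(M,S)$ be the class of schedules along which $S$ is approachable.

A *test* is a nonempty finite directed graph, loops and multiple edges being allowed, in which some vertices are called initial and some final. Each edge $\gamma$ has a length $l(\gamma)$, and the test has a tolerance $\eta>0$ smaller than all the lengths. For $0<\alpha<\eta$, an *$\alpha$-chain* in $D$ consists of dates $d_0,\dots,d_m\in D$, $m\ge0$, and a walk $\gamma_1,\dots,\gamma_m$ starting at an initial vertex, such that

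$$|\log(d_i/d_{i-1})-l(\gamma_i)|\le\alpha,\qquad 1\le i\le m.$$

The chain is *complete* if the walk ends at a final vertex. The schedule *fails* the test if, for some $\alpha<\eta$, it contains complete $\alpha$-chains with $d_0$ arbitrarily large. Otherwise it *passes*. Our main result is the following.

*A class of schedules has the form $\mathcal D(M,S)$ if and only if it consists of the schedules passing every member of some sequence of tests. One fixed $4\times9$ matrix with entries in $\{-1,0,1\}^4$ yields all these classes, as $S$ ranges over the compact sets.*

Necessity is proved in § 2, and the matrix is constructed in § 3. In § 4 we show that Blackwell's own $2\times2$ example already realizes every closed restriction on the finite patterns formed by the logarithms of late dates, provided the restriction bounds the number of points in an interval of length 1. The example of § 5 shows that finite patterns do not suffice in general: a target can detect the parity of an arbitrarily long run of dates. The targets we construct are compact, but generally have infinitely many faces.

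Lemma 1 below is Blackwell's argument applied to a moving set, in the manner of the extremal shift of Krasovskii and Subbotin [6]. The link between approachability and differential games is due to [10] and [2]. The successive removal of losing positions is used in [5], [8] and [9]. Tests are a simple kind of timed automaton [1], with a tolerance in the spirit of [4]. I know of no published description of the classes $\mathcal D(M,S)$.

**2. A necessary condition on the class of schedules.** An error in the average is damped as play continues. The game can therefore be followed indefinitely, to a fixed accuracy, on a finite set of positions. The subsets of this set will be the vertices of a test.

**Theorem 1.** *For every $M$ and $S$ there is a sequence of tests such that $S$ is approachable along $D$ if and only if $D$ passes all of them.*

*Proof.* Take $X$ to have diameter at most 1, and write $\rho(x,A)$ for the distance from $x$ to $A$. We make one test for each integer $k\ge4$. Put $\sigma=k^{-2}$ and $J=k^3$, and fix a finite $Z\subset X$ which comes within $k^{-3}$ of every point of $X$. For $W\subset Z$, let $\Phi W$ consist of those $y\in Z$ such that for every $q$ there are $t\in T(q)$ and $y'\in W$ with

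$$|(1-\sigma)y+\sigma t-y'|\le k^{-3}.$$

Then $\Phi$ preserves inclusion, $\Phi\emptyset=\emptyset$, and $\Phi Z=Z$. Say that plays $n+1,\dots,n'$ form a *block* if $|1-n/n'-\sigma|\le2k^{-3}$. This implies $n'-n\ge\sigma n'/2$.

**Lemma 1.** *Let $(A,A')$ be $(\Phi W,W)$ for Player I, or $(Z\setminus\Phi W,\ Z\setminus W)$ for Player II, and suppose $A\neq\emptyset$. For each value of $\bar x_n$ in $X$, the player has a mixed action which, used throughout the block, ensures*

$$\rho(\bar x_{n'},A')^2\le(1-\sigma)\rho(\bar x_n,A)^2+18\sigma^2\tag{1}$$

*with conditional probability at least $1-2k^4/n'$.*

*Proof of Lemma 1.* Let $a$ be the average of the payoffs in the block, and $a^*$ the average of their successive conditional means. The conditional expectation of $|a-a^*|^2$ is at most $1/(n'-n)$, so $|a-a^*|\le1/k$ with the stated probability. In that event $\bar x_{n'}$ is within $3k^{-3}$ of $(1-\sigma)\bar x_n+\sigma a^*$.

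Let $y$ be a point of $A$ nearest to $\bar x_n$, and put $u=y-\bar x_n$. Player I takes optimal actions $p,q$ in the scalar game in which he maximizes the expected inner product of the payoff with $u$, and he plays $p$. For this $q$ the definition of $\Phi W$ supplies $t\in T(q)$ and $y'\in W$. Since $a^*\in R(p)$, we have $(u,t-a^*)\le0$.

Player II plays a $q$ which shows that $y\notin\Phi W$. Then $t=a^*$ lies in $T(q)$, and any $y'\in Z$ within $k^{-3}$ of $(1-\sigma)y+\sigma t$ lies outside $W$. Either player's action can be chosen as a Borel function of $\bar x_n$.

In both cases $y'\in A'$ and $y'-\bar x_{n'}=v+v'$, where

$$v=(1-\sigma)u+\sigma(t-a^*),\qquad |v|^2\le(1-\sigma)^2|u|^2+\sigma^2,\qquad |v'|\le4k^{-3}.$$

Now (1) follows from $|v+v'|^2\le|v|^2/(1-\sigma)+|v'|^2/\sigma$. This proves the lemma.

We use it through three observations.

(A) The ends of disjoint blocks grow geometrically. For any family of disjoint blocks after play $n$, the exceptional probabilities therefore total at most $4k^6/n$.

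(B) Applying the lemma in $j$ consecutive blocks, I can *steer* from $\Phi^jW$ to $W$, and II from $Z\setminus\Phi^jW$ to $Z\setminus W$, provided the set of departure is not empty. If (1) holds in each block and the initial distance is at most $5/k$, so is the final distance. If $j=J$ the initial distance is irrelevant, since $(1-\sigma)^J+18\sigma\le25\sigma$.

(C) If $k\le j\le J$, $|\log(n'/n)-j\sigma|\le\sigma$, and $n$ is large in terms of $k$, then plays $n+1,\dots,n'$ can be divided into $j$ blocks. Indeed $s=j^{-1}\log(n'/n)$ satisfies $|1-e^{-s}-\sigma|\le k^{-3}+k^{-4}$, so it suffices to round the numbers $ne^{is}$. In particular, for large $d$ the plays between $\lceil e^{-k}d\rceil$ and $d$ can be divided into $J$ blocks. We call these the blocks *preceding* $d$.

Put $B=\{y\in Z:\rho(y,S)\le6/k\}$. The vertices of the test $\Gamma_k$ are the subsets of $Z$. For each $W$ and each integer $j$ with $k\le j\le J$, there is an edge of length $j\sigma$ from $B\cap\Phi^jW$ to $W$. A vertex $W$ is initial if $\Phi^JW=\emptyset$. The only final vertex is $B$, and the tolerance is $\sigma$.

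*Suppose that $D$ fails $\Gamma_k$.* Take a complete chain with dates $d_0,\dots,d_m$ and vertices $W_0,\dots,W_m=B$, where $d_0$ is large. In the blocks preceding $d_0$, II steers from $Z=Z\setminus\Phi^JW_0$ to $Z\setminus W_0$.

Assume that $\bar x_{d_i}$ is within $5/k$ of some $y\in Z\setminus W_i$. If $y\notin B$, then $\delta_{d_i}\ge1/k$. If $y\in B$, then $i<m$ and $y\notin\Phi^jW_{i+1}$, where $j\sigma$ is the length of the next edge. In that case II steers to $Z\setminus W_{i+1}$ by date $d_{i+1}$. Thus he obtains $\delta_{d_i}\ge1/k$ for some $i$, with probability at least $1-4k^6e^k/d_0$. Since $d_0$ can be arbitrarily large, $S$ is not approachable along $D$.

*Suppose that $D$ passes $\Gamma_k$.* Choose a large $d_0=d_0(k)\in D$ such that no complete $(\sigma/2)$-chain starts at or after $d_0$. Let $d_{i+1}$ be the first date of $D$ with $\log(d_{i+1}/d_i)\ge1/k$. Cut this sequence into groups, finite or infinite, at the places where $\log(d_{i+1}/d_i)>k$. Within a group let $j_i$ be an integer nearest to $\sigma^{-1}\log(d_{i+1}/d_i)$, so that $k\le j_i\le J$. For indices $i\le m$ of one group, define

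$$W_{mm}=B,\qquad W_{im}=B\cap\Phi^{j_i}W_{i+1,m}\quad(i<m).$$

These finite sets decrease as $m$ increases, and so reach a least value $W_i\subset B$. We have $W_i\subset\Phi^{j_i}W_{i+1}$ whenever $i+1$ is in the same group. Also $\Phi^JW_i\ne\emptyset$, for otherwise some $d_i,\dots,d_m$ would be a complete $(\sigma/2)$-chain.

Define a strategy $f^k$ as follows. In the blocks preceding the first date $d_i$ of a group, steer from $\Phi^JW_i$ to $W_i$. Between consecutive dates of a group, steer from $\Phi^{j_i}W_{i+1}$ to $W_{i+1}$. All these blocks are disjoint, and outside them the play is arbitrary.

Call an infinite sequence in $X$ *$k$-good* if it satisfies (1) in every block of $f^k$. The $k$-good sequences form a compact set, which is not empty by (A) when $d_0$ is large. By (B), each has $\delta_{d_i}\le11/k$ for all $i$. If $d\in D$ and $d_i\le d<d_{i+1}$, then $|\bar x_d-\bar x_{d_i}|\le1-d_i/d\le1/k$. Hence every $k$-good sequence satisfies

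$$\delta_d\le12/k\qquad(d\in D,\ d\ge d_0(k)).\tag{2}$$

*Suppose finally that $D$ passes every $\Gamma_k$.* We must combine the $f^k$ into one strategy. Simple concatenation need not work for nonconvex targets (see [7, § 1.1.2]), so we choose the moments of change by compactness.

Let $A(k,n)$ be the compact set of $n$th averages of $k$-good sequences. Take a sequence of values of $n$ along which $A(k,n)$ converges in the Hausdorff metric for every $k$. Then take $k_1<k_2<\cdots$ along which the limits converge. We can now choose $n_1<n_2<\cdots$ so that the Hausdorff distance $\Delta_j$ between $A(k_{j-1},n_j)$ and $A(k_j,n_j)$ tends to 0, and

$$n_j\ge d_0(k_j),\qquad n_j\ge2^{j+2}k_j^6,\qquad n_j\ge jn'_{j-1}.$$

Here $n'_j$ is the first time at or after $n_j$ at which no block of $f^{k_j}$ is partly played. Note that $n'_j/n_j\to1$.

Player I keeps a fictitious record of the payoffs. For each $j$ he fixes a finite list of $k_j$-good sequences whose $n_j$th averages are $1/j$-dense in $A(k_j,n_j)$. At time $n_j$ he selects the listed sequence whose $n_j$th average is nearest to that of his old record, and adopts its first $n'_j$ terms as his new record. He plays arbitrarily until $n'_j$. From then until $n_{j+1}$ he applies $f^{k_j}$ to the record, appending the actual payoffs.

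By (A), except with probability $2^{-j}$, the $j$th record is still the beginning of a $k_j$-good sequence at time $n_{j+1}$. If this holds for the $(j-1)$th record, then for $n_j\le n<n_{j+1}$ the true and recorded $n$th averages differ by at most

$$\frac{n'_{j-1}}{n_j}+\Delta_j+\frac1j+\frac{n'_j-n_j}{n_j}.$$

This tends to 0. By (2) and the convergence of $\sum2^{-j}$, $S$ is approachable along $D$. ∎

**3. The case $N=4$.** Let

$$L=\begin{pmatrix}(-1,-1)&(0,0)&(1,0)\\(-1,1)&(0,1)&(1,1)\end{pmatrix}.$$

Let $M^*$ be the $4\times9$ matrix of the game in which two copies of $L$ are played at once, the payoff being the pair of payoffs.

**Theorem 2.** *For every sequence of tests there is a compact $S$ in $4$-space such that $\mathcal D(M^*,S)$ is the class of schedules passing all of them.*

Write $(H_n,Y_n)$ for the sum of the first $n$ payoffs in one copy of $L$. While II uses the middle column, $H_n$ is constant, so that $H_n/n$ measures elapsed time, and I cannot lower $Y_n/H_n$. A target which compels I to raise this ratio at one date thus leaves a trace which can be read at a later date. The difficulty is to keep II from forging such a trace by altering $H_n$. The following lemma does this, in a form which will also serve in § 4.

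Consider any matrix of points $(h,y)$ with two rows, in which the entries of the first row are among $(-1,-1),(0,0),(1,0)$, and those of the second have $y\ge b$, where $0<b\le1$. Let $C\ge1$ bound the absolute values of all coordinates, and put $\theta=b/(10C)$. A point with $h>0$ has *depth* $-\log h$ and *level* $\log(y/(\theta h))$, the level being $-\infty$ if $y\le0$. Any condition on depth or level is understood to include $h>0$. A *mark* is a quadruple $(d,\lambda,\epsilon,c)$, where $d$ is a date, $\lambda$ is real, and $\epsilon,c\in(0,1]$.

**Lemma 2.** *For any set of marks, I has a pure strategy such that, whatever II does, each $\bar x_n$ is within $2C/n$ of a point $x_n^*=(h,y)$ with the following properties.*

(a) *$|h|\le C$ and $0\le y\le3\theta h^+$, where $h^+=\max(h,0)$.*

(b) *If $(n,\lambda,\epsilon,c)$ is a mark and the depth of $x_n^*$ is within $\epsilon$ of $\lambda$, then its level is at least $c$.*

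(c) *If $x_n^*$ has depth $\mu$ and level greater than $z\ge0$, then some mark $(d,\lambda,\epsilon,c)$ has $c>z$ and*

$$\lambda-\mu<\epsilon+c-z,\qquad|\mu-\lambda-\log(n/d)|<\epsilon+c-z.$$

*Proof of Lemma 2.* Let $\zeta(t,\xi)$ be the supremum of 0 and of the numbers

$$c-(\log d-t)^+-\bigl(|\log d-\lambda-\xi|-\epsilon\bigr)^+\tag{3}$$

over all marks. Then $0\le\zeta\le1$, $\zeta$ is nondecreasing in $t$, and it has Lipschitz constant 1 in each variable. Put

$$\Psi(n,H)=\theta H\exp\zeta(\log n,\log H)\quad(H>0),\qquad\Psi(n,H)=0\quad(H\le0).$$

This function is nondecreasing in $n$. It is also nondecreasing in $H$, because $\xi+\zeta(t,\xi)$ is nondecreasing in $\xi$. Its Lipschitz constant in $H$ is at most $2e\theta$, and $\Psi(n+1,H)-\Psi(n,H)\le e\theta C$ when $H\le Cn$. So $\Psi_n=\Psi(n,H_n)$ changes by at most $3e\theta C<b$ in one play.

Let I use the second row when $Y_n<\Psi_n$, and the first otherwise. The second row raises $Y_n-\Psi_n$ by an amount between 0 and $2C$. The first lowers it by an amount between 0 and 2: for the entry $(-1,-1)$ this follows from $b\le1$, and for the other two entries from the monotonicity of $\Psi$. As $Y_0=\Psi_0=0$, we always have $|Y_n-\Psi_n|\le2C$.

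Take $x_n^*=(H_n,\Psi_n)/n$. When $H_n>0$ its level is $\zeta(\log n,\log H_n)$, and (a) and (b) follow. Under the hypothesis of (c), one of the numbers (3) exceeds $z$. Since $\log H_n=\log n-\mu$, this means

$$(\log(d/n))^++\bigl(|\mu-\lambda-\log(n/d)|-\epsilon\bigr)^+<c-z.$$

The left side is at least each of $0$, $\lambda-\mu-\epsilon$ and $|\mu-\lambda-\log(n/d)|-\epsilon$. This proves the lemma.

*Proof of Theorem 2.* If some vertex is both initial and final, no schedule passes, and we take for $S$ a point outside $[-1,1]^4$. Assume there is no such vertex.

Make a separate copy of each test for each rational $\alpha\in(0,\eta)$, and number the vertices of all the copies $w=1,2,\dots$. Give each copy a number $\epsilon>0$ with $\alpha+3\epsilon<\eta$, and write $\epsilon_w$ for the number given to the copy containing $w$. Take these so small that $\sum_w\epsilon_w\le1$, and put

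$$c_0=0,\qquad c_w=\epsilon_1+\dots+\epsilon_w.$$

Choose increasing numbers $\lambda_w\ge w$ such that, for every edge $\gamma$ of the copy containing $w$,

$$e^{-\lambda_w}<1-e^{\eta-l(\gamma)},\qquad\lambda_{w+1}\ge\lambda_w+l(\gamma)+\eta+2.\tag{4}$$

Here and below $\alpha,\eta,\epsilon$ belong to the copy concerned. For each vertex $w$ and each edge $\gamma$ leaving $w$, define open sets in the plane by

$$U_w:\quad|\text{depth}-\lambda_w|<\epsilon,\quad\text{level}<c_w;$$

$$V_\gamma:\quad|\text{depth}-\lambda_w-l(\gamma)|<\alpha+\epsilon,\quad\text{level}>c_{w-1}.$$

Let $S$ be what remains of $[-1,1]^2\times[-1,1]^2$ after removing every pair of points in which

(i) one point is in $U_w$, with $w$ initial; or

(ii) one point is in $V_\gamma$ and the other in $U_w$, where $\gamma$ leads to $w$; or

(iii) one point is in $V_\gamma$, where $\gamma$ leads to a final vertex.

This set is compact and contains the origin.

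*Suppose that $D$ passes every test.* For each copy $\Gamma$ choose $n_\Gamma$ such that no complete $(\alpha+3\epsilon)$-chain starts at or after $n_\Gamma$. Say that $(w,d)$ is *marked* if some $(\alpha+3\epsilon)$-chain starting at or after $n_\Gamma$ ends at vertex $w$ and date $d$. No final vertex is ever marked. In both copies of $L$, let I use Lemma 2, with a mark $(d,\lambda_w,\epsilon_w,c_w)$ for each marked pair.

Let $n\in D$. Suppose that one of the two points $x_n^*$ lies in $V_\gamma$, where $\gamma$ leads from $w$ to $w'$, and let $\mu$ be its depth. Apply (c) with $z=c_{w-1}$, obtaining a marked pair $(v,d)$. From $c_v>c_{w-1}$ we get $v\ge w$. From (4) we get $\lambda_v<\mu+2<\lambda_{w+1}$. Hence $v=w$, and so

$$|\mu-\lambda_w-\log(n/d)|<2\epsilon,\qquad|\log(n/d)-l(\gamma)|<\alpha+3\epsilon.$$

Thus $(w',n)$ is marked. It follows that $w'$ is not final and, by (b), that neither point lies in $U_{w'}$. This rules out (ii) and (iii).

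If one of the points lies in $U_w$ with $w$ initial in $\Gamma$, then (b) gives $n<n_\Gamma$. As $n\to\infty$ this forces $w\to\infty$, and by (a) the point has norm at most $2e^{1-w}$. Replacing each such point by $(0,0)$, which lies in none of the sets $U$ or $V$, produces a member of $S$. Therefore $\delta_n\to0$ along $D$, uniformly over all plays of II.

*Suppose that $D$ fails some test.* Then some copy has complete $\alpha$-chains with $d_0$ arbitrarily large. Take one, with dates $d_i$, vertices $w_i$ and edges $\gamma_1,\dots,\gamma_m$; necessarily $m\ge1$. Put $d_{-1}=0$, and call the two copies of $L$ even and odd.

Between $d_{i-1}$ and $d_i$, let II move the total $H$ in the copy having the parity of $i$ to $\lceil d_i\exp(-\lambda_{w_i})\rceil$, while using the middle column in the other copy. He alone determines whether $H$ changes by $-1$, $0$ or $1$. When $d_0$ is large, the first inequality of (4) shows that the old and new values of $H$ both lie in $[0,d_i-d_{i-1}]$, so he has enough time.

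At date $d_i$ the average in that copy has depth $\lambda_{w_i}+o(1)$, where $o(1)\to0$ uniformly as $d_0\to\infty$. Let $z_i$ be its level. At date $d_{i+1}$ the average in the same copy has depth within $\alpha+o(1)$ of $\lambda_{w_i}+l(\gamma_{i+1})$, and level at least $z_i$.

Consider the least $i$ with $z_i\le c_{w_i}-\epsilon/2$. If $i=0$, then (i) holds at $d_0$. If $i>0$, then (ii) holds at $d_i$. If there is no such $i$, then (iii) holds at $d_m$. For large $d_0$ all the inequalities involved hold with a margin of $\epsilon/2$. The average therefore lies in one of finitely many compact sets which miss $S$ and do not depend on the chain. So II can force a fixed positive distance from $S$ at arbitrarily late dates of $D$. ∎

**4. The case $N=2$.** A *pattern* is a nonempty finite set of real numbers. It is a *limit pattern* of $D$ if, for every $\epsilon>0$, it has translates arbitrarily far to the right all of whose points are within $\epsilon$ of $\{\log d:d\in D\}$.

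A nonempty family $\mathcal F$ of patterns is *closed* if it contains the translates and nonempty subsets of its members, and every pattern which is a termwise limit of members of the same size. It is *bounded* if, for some integer $K$, no member has more than $K$ points in a closed interval of length 1.

**Theorem 3.** *Let $M$ be a $2\times2$ matrix of points in the plane, not all collinear, whose two rows have disjoint convex hulls. For every closed bounded family $\mathcal F$ there is a compact $S$ which is approachable along $D$ if and only if every limit pattern of $D$ belongs to $\mathcal F$.*

The matrix of [3, § 5], with rows $(0,0),(0,0)$ and $(1,0),(1,1)$, satisfies the hypothesis.

*Proof.* One of the rows spans a line having the other row strictly on one side. After an affine change of coordinates, we may therefore take the first row to be $(0,0),(1,0)$ and the second to be $(0,1),(a,a')$, with $a'>0$. Lemma 2 applies, and we keep its notation.

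For each pattern $F=\{0=t_0<\dots<t_m\}$ outside $\mathcal F$ we have $m\ge1$. Choose $\epsilon>0$ with $6K\epsilon\le1$, so small that $\beta=(6K+3)m\epsilon$ is less than half of every gap of $F$, and no pattern termwise within $\beta$ of $F$ belongs to $\mathcal F$. By Lindelöf's theorem we can list a sequence of these $F$ such that every pattern outside $\mathcal F$ with least element 0 differs termwise by less than $\epsilon/2$ from a listed one.

To each listed $F$ assign a number $\lambda\ge2$ and numbers $c_{-1}<c_0<\dots<c_m$ in $[0,1]$, with $c_m-c_{-1}\le\epsilon$. Arrange that the next pattern on the list has its $\lambda$ at least $\lambda+t_m+3$, and its $c_{-1}$ equal to the present $c_m$. Let $O_j$ be the open set of points whose depth differs from $\lambda+t_j$ by less than $\epsilon$ and whose level $z$ satisfies

$$z<c_0\quad(j=0),\qquad c_{j-2}<z<c_j\quad(0<j<m),\qquad z>c_{m-2}\quad(j=m).$$

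Let $S$ be the set $\{|h|\le C,\ 0\le y\le3\theta h^+\}$ with all the $O_j$ of all listed patterns removed. It is compact and contains the origin.

*Suppose that every limit pattern of $D$ is in $\mathcal F$.* Fix a listed $F$. Cut $D$ into *clusters* at the places where consecutive logarithms differ by at least $3\epsilon$. A part of a cluster of logarithmic length at least $6K\epsilon$ contains $K+1$ dates with successive logarithmic gaps in $[3\epsilon,6\epsilon]$. If such parts occurred arbitrarily late, some limit pattern would have $K+1$ points in an interval of length 1. So all clusters are finite, and all late ones have logarithmic length less than $6K\epsilon$.

Let $n_F$ be the first date of a late cluster. Mark $(0,d)$ for every $d\ge n_F$ in $D$. For $1\le j\le m$, mark $(j,d)$ if the cluster of $d$ contains a date $d'$ such that

$$|\log(d'/d'')-(t_j-t_{j-1})|<3\epsilon$$

for some marked $(j-1,d'')$. A marked pair $(m,d)$ would give dates $d_0,\dots,d_m\ge n_F$ with $|\log(d_j/d_0)-t_j|\le\beta$ for all $j$. If this happened for arbitrarily large $n_F$, some limit pattern would lie outside $\mathcal F$. We may thus choose $n_F$ so that no $(m,d)$ is marked. Let I use Lemma 2, with a mark $(d,\lambda+t_j,\epsilon,c_j)$ for each marked pair of each listed pattern.

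Suppose that $n\in D$ and that $x_n^*$ lies in the set $O_j$ of $F$, with $j\ge1$. Apply (c) with $z=c_{j-2}$. The resulting mark cannot belong to an earlier pattern, because its last entry exceeds $z$. Nor can it belong to a later pattern, by the first inequality in (c). So it comes from a marked pair $(i,d)$ of $F$ with $i\ge j-1$, and

$$t_i-t_j<3\epsilon,\qquad|\log(n/d)-(t_j-t_i)|<3\epsilon.$$

The first inequality gives $i=j-1$ or $i=j$. In either case the second shows that $(j,n)$ is marked. Hence $j<m$, and by (b) the level of $x_n^*$ is at least $c_j$, a contradiction.

If $x_n^*$ lies in the set $O_0$ of $F$, then $n<n_F$ by (b). For large $n$ this places $F$ far down the list, and hence $x_n^*$ near the origin. Thus $\delta_n\to0$ along $D$, uniformly over all plays of II.

*Suppose that some limit pattern of $D$ is outside $\mathcal F$.* For some listed $F$ there are then arbitrarily late dates $d_0<\dots<d_m$ with $|\log(d_j/d_0)-t_j|<\epsilon/2$. Let II use the second column until $H_n\ge d_0e^{-\lambda}$, and the first column afterwards.

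If this threshold has not been reached by $d_0$, then $\bar x_{d_0}=(1-p)(1,0)+p(a,a')$ has $h<1/2$. Hence $p\ge1/(4C)$ and $y\ge5\theta/2$. The closed set $\{h\le1/2,\ y\ge5\theta/2\}$ misses $S$.

Otherwise $H_n$ is constant from $d_0$ on, and is within $C$ of $d_0e^{-\lambda}$. For large $d_0$ the depth of $\bar x_{d_j}$ is within $3\epsilon/4$ of $\lambda+t_j$, and its level $z_j$ is nondecreasing in $j$. Take the least $j<m$ with $z_j\le(c_{j-1}+c_j)/2$, or $j=m$ if there is none. If $j\ge1$ we also have $z_j\ge z_{j-1}>(c_{j-2}+c_{j-1})/2$. So $\bar x_{d_j}$ lies in a closed subset of $O_j$ which does not depend on the dates.

In both cases II forces a fixed positive distance from $S$, and $S$ is not approachable along $D$. ∎

On the line, control at one date implies control at all dates, by [3, Theorem 4]. In the plane no finite number of dates is enough.

**Corollary.** *Let $M$ be as in Theorem 3, and let $k\ge1$. There are a compact $S$ and a $c>0$ with the following properties. For every $\epsilon>0$, given any $k$ sufficiently late dates, I can ensure $\delta_d<\epsilon$ at all of them. For every large $n$, II can ensure $\delta_d\ge c$ at one of the dates $n,2n,\dots,(k+1)n$.*

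*Proof.* Let $\mathcal F$ consist of the patterns with at most $k$ points. The last part of the preceding proof gives II's strategy. If the assertion about I failed for some $\epsilon$, there would be offending $k$-element sets $D_1,D_2,\dots$ with $\min D_{i+1}/\max D_i\to\infty$. All limit patterns of their union lie in $\mathcal F$, so I could make $\delta_d\to0$ uniformly along that union, a contradiction. ∎

**5. An example.** For a sequence $a=(a_1,a_2,\dots)$ of positive integers tending to infinity, let $D_a$ be the schedule which starts at 1 and has successive ratios

$$3,\underbrace{2,\dots,2}_{a_1},3,\quad4,\quad3,\underbrace{2,\dots,2}_{a_2},3,\quad5,\quad3,\underbrace{2,\dots,2}_{a_3},3,\quad6,\ \dots$$

It consists of *bursts*, with ratios $3,2,\dots,2,3$, separated by widening gaps. All the schedules $D_a$ have the same limit patterns. Moreover, the plays made before a burst have weight tending to 0 in the average at its end. One might therefore expect the sequence $a$ to be irrelevant. Theorems 1 and 2 show exactly how it matters.

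**Theorem 4.** *For every $M$ and $S$ there is a set $\mathcal C$ of residue classes, with arbitrary moduli, such that $S$ is approachable along $D_a$ if and only if each class in $\mathcal C$ contains $a_i$ for only finitely many $i$. Every set $\mathcal C$ of residue classes occurs for some compact $S$ in $M^*$.*

*Proof.* Fix one of the tests of Theorem 1 and a rational $\alpha$ below its tolerance. Its edges have bounded length, so every sufficiently late chain lies within one burst. Whether the $i$th burst contains a complete $\alpha$-chain depends only on $a_i$.

Attach to each date of a burst the set of vertices at which an $\alpha$-chain within the burst can end on that date. Far enough along the run of 2's, this set is a fixed function of a bounded number of the preceding sets, so the sets are eventually periodic. For long bursts, the set at the last date is another fixed function of a bounded number of preceding sets. Hence the values of $a_i$ which admit a complete $\alpha$-chain form, with finitely many exceptions, a finite union of residue classes. Let $\mathcal C$ collect these classes over all the tests and all $\alpha$. Since $a_i\to\infty$, the first assertion follows.

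Conversely, for the class $j$ modulo $m$, take a directed cycle on vertices $0,\dots,m-1$ with edges of length $\log2$. Add an edge of length $\log3$ from a new initial vertex to 0, and another from $j$ to a new final vertex. Let the tolerance be $1/10$. The ratio of a date of $D_a$ to an earlier one is an integer, so the complete chains are precisely the bursts with $a_i\equiv j\pmod m$. Apply Theorem 2 to these tests, one for each class in $\mathcal C$. If $\mathcal C$ is empty, take $S=[-1,1]^4$. ∎

Thus some target in $M^*$ is approachable along $D_a$ when $a_i=2i$ and not when $a_i=2i+1$. On the other hand, no target in any finite game distinguishes the sequence $a_i$ from the sequence $a_i+i!$.

We do not know the least dimension in which a single matrix can realize every class. It is at most 4 by Theorem 2, and at least 2 by [3, Theorem 4].

**References**

1. R. Alur and D. L. Dill, *A theory of timed automata*, Theoret. Comput. Sci. **126** (1994), 183–235.
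2. S. As Soulaimani, M. Quincampoix and S. Sorin, *Repeated games and qualitative differential games: approachability and comparison of strategies*, SIAM J. Control Optim. **48** (2009), 2461–2479.
3. D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math. **6** (1956), 1–8.
4. V. Gupta, T. A. Henzinger and R. Jagadeesan, *Robust timed automata*, Lecture Notes in Comput. Sci. **1201** (1997), 331–345.
5. T.-F. Hou, *Approachability in a two-person game*, Ann. Math. Statist. **42** (1971), 735–744.
6. N. N. Krasovskii and A. I. Subbotin, *Game-theoretical control problems*, Springer, New York, 1988.
7. V. Perchet, *Approachability, regret and calibration: implications and equivalences*, J. Dyn. Games **1** (2014), 181–254; arXiv:1301.2663.
8. X. Spinat, *A necessary and sufficient condition for approachability*, Math. Oper. Res. **27** (2002), 31–44.
9. M. Telgarsky, *Blackwell approachability and minimax theory*, arXiv:1110.1514 (2011).
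10. N. Vieille, *Weak approachability*, Math. Oper. Res. **17** (1992), 781–791.
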